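# The Bounded-Delay Capacity of IEEE 802.11 Exponential Backoff under Worst-Case Traffic

Claude

*Autonomous unpublished manuscript*

Abstract — Bounded delay regions of the IEEE 802.11 DCF are usually derived by treating the input buffers as independent queues. We analyze the coupled network of $n$ infinite buffers under probabilistic exponential backoff, with retransmission factor $q$ and no cut-off phase. Its bounded-delay capacity is the largest aggregate input rate up to which the mean delay is finite for every finite-state Markov-modulated traffic. For fixed $q$ and fixed lengths of the transmission periods, we prove that this capacity is

$$\frac{(1+o(1))\ln(1/q)}{T_C+q^{-2}-1}\cdot\frac{\ln\ln n}{\ln n}$$

packets per mini-slot as $n\to\infty$, where $T_C$ is the collision length in mini-slots. A corresponding formula holds for every moment of the backlog. The worst case is asymptotically attained by independent Bernoulli inputs with a periodically varying rate. For inputs of constant rate, the formula is proved only as a lower bound. The result gives the exact asymptotic advantage of RTS/CTS over Basic access under worst-case traffic.

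*Keywords: exponential backoff, bounded delay, interacting queues, IEEE 802.11 DCF, RTS/CTS.*

## I. INTRODUCTION AND OVERVIEW

The distributed coordination function (DCF) of IEEE 802.11 resolves contention by exponential backoff. Its two access mechanisms differ mainly in the cost of a collision. Basic access loses a whole data frame, whereas RTS/CTS access loses a short control frame.

Yin, Wong and Lee [1] studied the input rates at which these mechanisms have finite mean delay. Following the decoupling approach of Bianchi [2], they gave every attempt the same collision probability and modeled each buffer as a Geo/G/1 queue. Bounded delay then requires a collision probability below $q^2$. They concluded that RTS/CTS has the larger bounded delay region.

Much less has been published about the coupled network. For binary exponential backoff with $n$ queues, Goodman, Greenberg, Madras and March [3] proved positive recurrence at an aggregate rate $n^{-O(\log n)}$. Al-Ammal, Goldberg and MacKenzie [4] raised the rate to order $n^{-\delta}$, for any $\delta>3/4$. Håstad, Leighton and Rogoff [5] proved instability above rate $1/2$ for large $n$.

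In the infinite-population model without buffers, binary exponential backoff is unstable at every positive rate [6], as is every backoff protocol [7]. The closest result to ours is that of Bender et al. [8], for windowed backoff without buffers. With adversarial bursts of size $m$, they proved stability at rate $O(1/\log m)$ and instability at rate $\Omega(\log\log m/\log m)$. Buffers add two difficulties: successful nodes return to the contention with their next packets, and long queues can capture the channel.

Our main contribution is the exact asymptotic capacity of the buffered network under worst-case traffic, with no decoupling assumption. The formula comes from two facts. A packet can account for $(1+o(1))\log_{1/q}n/\ln\ln n$ collision periods on average, and for no more. Each busy period must also be offset by $q^{-2}-1$ idle mini-slots.

Several ideas come from earlier work. Potentials built from queue lengths and inverse attempt probabilities appear in [5]. Combes, Mathieu and Bonald [9] related the stability of saturated networks to the busy probabilities of their subnetworks. The comparison with packets that never succeed, used in Appendix II, is due to Aldous [6].

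Section II defines the model and states the main theorem. Sections III and IV prove the lower and upper bounds. Section V compares the access mechanisms, and Section VI concludes.

## II. QUEUING MODEL OF THE COUPLED NETWORK

### A. *Channel and Input Buffers*

Time is measured in mini-slots. A *slot* is an idle mini-slot, a successful transmission period of length $T_S$, or a collision period of length $T_C$. Both lengths are positive integers and include the inter-frame spaces.

Node $j$ holds $Q_j$ packets and has phase $b_j$, with $b_j=0$ when it is empty. At the start of a slot, each nonempty node attempts independently with probability $q^{b_j}$, where $0<q<1$. The following updates take place at the end of the slot:

1) A node that attempted alone removes one packet and returns to phase 0.

2) Each node that collided increases its phase by 1.

3) Arrivals join the buffers. A previously empty node starts in phase 0 after an idle slot, and in phase $b_*$ after a busy slot.

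All results hold for both $b_*=0$ and $b_*=1$. The choice $b_*=1$ gives the backoff rules of [1], except that we omit the initial sensing interval of a packet that arrives during an idle period. The choice $b_*=0$, $T_S=T_C=1$ gives the slotted model of [3]–[5].

A *traffic* is specified by a finite irreducible Markov chain, possibly periodic, that moves once per mini-slot. Given this chain, the arrival vectors of different mini-slots are independent and bounded, and their law depends only on the current state. Arrivals at different nodes may be dependent. Node $j$ has long-run rate $\lambda_j>0$, and $\lambda=\sum_j\lambda_j$.

The traffic state, queues and phases at slot boundaries form a Markov chain with transition operator $P$. Write $|Q|=\sum_jQ_j$. For real $k>0$, the network is *$k$-stable* if

- it reaches some finite set in finite mean time from every state,
- it has a stationary law, and
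- $E|Q|^k<\infty$ under every stationary law.

By Little's law, $k=1$ corresponds to bounded mean delay. Let $\lambda_k^*(n)$ be the supremum of the numbers $x$ such that every network with at most $n$ nodes and $\lambda\le x$ is $k$-stable. Put

$$r=1/q,\qquad \chi_k=r^{k+1}-1,\qquad \Gamma_n=\frac{\log_r n}{\ln\ln n}.$$

**Theorem 1.** Fix $q\in(0,1)$, $k>0$ and $T_C$. Let $T_S$ be fixed or, more generally, let $T_S=o(\Gamma_n)$. Then, as $n\to\infty$,

$$\lambda_k^*(n)=\frac{1+o(1)}{(T_C+\chi_k)\,\Gamma_n}.\tag{1}$$

Theorem 1 follows from Theorems 2 and 3 below. Throughout, $\kappa=r-1$, $L=\lceil\log_rn\rceil$ and $g=\ln\ln n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### B. *Balance Equations*

We extend the state space by allowing $Q_j=\infty$ and, for nonempty nodes, $b_j=\infty$. A node with $b_j=\infty$ never attempts and is called *absent*. The other nodes are *present*.

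The extended space is compact, and $P$ maps continuous functions to continuous functions. Finite coordinates stay finite, and infinite ones stay infinite. Hence every stationary law is a mixture of stationary laws in which the set of infinite coordinates is fixed. We consider laws of this kind in the rest of this section.

In a given state, let $I$ be the probability of an idle slot. Let $s_j$ be the probability that node $j$ succeeds, and $a_j$ the probability that some other node attempts. Put $W_j=r^{b_j}$. For a nonempty present node,

$$a_j+s_j=1-I,\qquad s_j(W_j-1)=I.\tag{2}$$

The expected change of $W_j$ in one slot is therefore

$$d_j=\kappa a_j-I=\kappa(1-I)-I-\kappa s_j.\tag{3}$$

We use (3) to define $d_j$ for absent nodes. For an empty node, the expected change $d_j$ is $\kappa$ times the probability of entering phase 1.

Let $G_b$ be $q^b$ times the number of nonempty nodes in phase $b$. Define

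$$G=\sum_bG_b,\qquad R_b=\sum_{i>b}G_i,\qquad N_b=\sum_{i\le b}r^iG_i .$$

Thus $G$ is the attempt rate, and $N_b$ counts the nonempty nodes of phase at most $b$. Note that $R_L\le1$.

Under a stationary law, let $s$ be the probability of a successful slot and $\beta$ the probability of a busy slot. The mean slot length is

$$\ell=1-\beta+T_Ss+T_C(\beta-s).\tag{4}$$

**Lemma 1.** Under a stationary law, node $j$ receives $\lambda_j\ell$ packets per slot on average. Moreover, $Ed_j=0$ if $j$ is present, $Es_j=\lambda_j\ell$ if $Q_j$ is finite, and $EG_b\le s$ for every $b$.

**Proof:** The length of a slot is determined before its arrivals. By the Poisson equation of the traffic chain, the expected number of arrivals is $\lambda_j$ times this length, plus the expected increment of a bounded function. The increment has stationary mean zero.

More generally, a finite function $f\ge0$ with integrable one-step increment has mean increment zero. To see this, apply stationarity to $\min(f,y)$ and let $y\to\infty$ by dominated convergence. This applies to $Q_j$. It also applies to $W_j$, whose expected absolute increment is at most $r$.

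Finally, apply it to the number of nodes with phase above $b$. The rate of colliding attempts in phase $b$ is then at most the rate of successes from phases above $b$. Adding the successes from phase $b$ gives $EG_b\le s$. ∎

### C. *Collisions and Capture*

**Lemma 2.** For large $n$, every stationary law satisfies

$$\Pr\{\text{busy},\ G\le y\}\le(g+1+e^{y+1})\,s\qquad(y\le g),\tag{5}$$

$$\beta\le(1+o(1))\,\Gamma_n s.\tag{6}$$

The error term depends only on $n$ and $q$.

**Proof:** By Lemma 1, slots with an attempt from a phase below $\lceil g\rceil$ have probability at most $(g+1)s$.

Fix a state with $G\le y$. Let $P_0$ be the probability that no such attempt occurs, and let $x_i\le q^g$ be the attempt probabilities of the remaining nodes. The other busy slots have probability at most $P_0\sum x_i$. A success has probability at least $P_0(\sum x_i)\prod(1-x_i)$. Since $\prod(1-x_i)\ge e^{-y/(1-q^g)}\ge e^{-y-1}$, we obtain (5).

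Next, $R_L\le1$ and $E(G-R_L)\le(L+1)s$ give $\Pr\{G>y\}\le(L+1)s/(y-1)$. Add this bound to (5) with $y=g-2\ln g$. ∎

**Lemma 3.** If a present node $j$ has $Q_j=\infty$ under a stationary law, then it succeeds in every slot almost surely.

**Proof:** Let $f=\max_iW_i-W_j$, where the maximum is over present nodes. Let $\mathcal B$ be the set of states in which another present node is nonempty. Outside $\mathcal B$ we have $f=0$, so the drift of $f$ is nonnegative.

In $\mathcal B$, choose a nonempty node $i$ that attains the maximum. If $i$ succeeds, another nonempty present node was silent, so the maximum remains at least $r$. By (2), the drift of the maximum is at least

$$\kappa a_i+s_i(r-W_i)=\kappa(1-I)-I.$$

By (3), the drift of $f$ is at least $\kappa s_j$. Its mean is zero, so $s_j=0$ almost surely on $\mathcal B$. This means that some other nonempty node is in phase 0.

Suppose that $\mathcal B$ has positive probability. Starting in $\mathcal B$, node $j$ attempts in $n$ consecutive slots with positive probability. No other node succeeds in these slots, so the chain stays in $\mathcal B$. Each of the $n$ slots therefore starts with another nonempty node in phase 0. But each of the at most $n-1$ other nodes can play this role only once, a contradiction.

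Thus $a_j=0$ almost surely. Now $Ed_j=0$ gives $I=0$, and hence $s_j=1$. ∎

## III. BOUNDED DELAY CONDITION FOR THE 802.11 DCF

**Theorem 2.** Given $q,\varepsilon\in(0,1)$ and $k>0$, there is $n_0$ with the following property. For $n\ge n_0$ and all $T_S,T_C$, a network with at most $n$ nodes is $k$-stable under every traffic that satisfies

$$\lambda\,[\,T_S+(T_C+\chi_k)\Gamma_n\,]\le1-\varepsilon.\tag{7}$$

**Proof:** Put $p=k+1$, $\theta_j=\lambda_j/\lambda$ and $K=(\kappa r^k+1)/\varepsilon$. Define

$$V=\sum_j\theta_j\,(W_j+K|Q|)^p .$$

We prove that, for some $\tau$ and $c>0$,

$$P^\tau V-V\le-cV^{k/p}\quad\text{outside a finite set.}\tag{8}$$

The Foster–Lyapunov comparison theorem [10, Ch. 14] then gives $k$-stability. It also gives one bound on $EV^{k/p}$ for all stationary laws, and bounded time averages of $EV^{k/p}$ from each initial state.

*Step 1: Subnetworks.* Consider a stationary law on the extended space in which all present nodes have finite queues. Then $s\le\lambda\ell$. Put $\chi'=(1+\varepsilon/4)\chi_k$. For large $n$, (4), (6) and (7) give

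$$\ell-(1-\beta)+\chi'\beta\le T_Ss+(T_C+\chi')\beta\le(1-\varepsilon/2)\ell .$$

Hence $\chi'\beta+\varepsilon\ell/2\le1-\beta$. With $\eta=1-(1+\chi_k)/(1+\chi')>0$, it follows that

$$\beta r^p\le1-\eta,\qquad \lambda\ell\le\frac{2}{\varepsilon\Gamma_n}.\tag{9}$$

Choose $n_0$ so that the second bound implies $2pK\lambda\ell\le\eta/2$.

*Step 2: Drift at large states.* Let $z=((w_j),u)$ have nonnegative coordinates, and put

$$y_j=w_j+u,\qquad A_j=\frac{(rw_j+u)^p-y_j^p}{w_j},\qquad B_j=\frac{y_j^p-u^p}{w_j}.$$

At $w_j=0$, the continuous extensions are $A_j=\kappa pu^k$ and $B_j=pu^k$. Let $d_0$ be the expected number of arrivals in a slot minus the success probability. The function

$$D(z,\xi)=\sum_j\theta_j\Big\{py_j^k(Kd_0+d_j)+a_j(A_j-\kappa py_j^k)-I(B_j-py_j^k)\Big\}\tag{10}$$

is jointly continuous in $z$ and the extended state $\xi$.

Suppose that finite states $x$ converge to $\xi$, while $v\to\infty$, $W_j/v\to w_j$ and $K|Q|/v\to u$. Then

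$$v^{-k}(PV-V)(x)\to D(z,\xi).$$

To verify this, first update $W_j$ with $|Q|$ held fixed. By (2), the normalized contribution of a nonempty node tends to $a_jA_j-IB_j$. That of an empty node tends to $py_j^kd_j$. Then update $|Q|$. The new value of $W_j/v$ is bounded and tends to $w_j$ in probability, so this contributes $py_j^kKd_0$.

For fixed $\tau$, it follows that

$$v^{-k}(P^\tau V-V)(x)\to\sum_{t<\tau}P^tD(z,\cdot)(\xi).\tag{11}$$

Indeed, there are finitely many histories of $\tau$ slots. Their probabilities converge, and the normalized drift is bounded along them. Histories in which a node with $w_j>0$ attempts have vanishing probability. All other histories preserve the limit $z$.

*Step 3: Mean of the limiting drift.* Assume that $\sum_j\theta_jy_j^p=1$, so that $\max_j y_j\ge1$. Let $\pi$ be a stationary law under which $b_j=\infty$ whenever $w_j>0$, and $|Q|=\infty$ if $u>0$. We claim that

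$$\int D(z,\cdot)\,d\pi\le-\tfrac{\eta}{2}\min_j\theta_j .\tag{12}$$

We may fix the set of infinite coordinates. Let $\mathcal A$ be the set of absent nodes, and put

$$Y=\sum_j\theta_jy_j^k,\qquad Y_{\mathcal A}=\sum_{j\in\mathcal A}\theta_jy_j^k,\qquad\theta_{\mathcal A}=\sum_{j\in\mathcal A}\theta_j .$$

Present nodes have $w_j=0$ and $Ed_j=0$. The integral therefore equals

$$pKY\,Ed_0+\sum_{j\in\mathcal A}\theta_j\,[\beta A_j-(1-\beta)B_j].\tag{13}$$

Suppose first that a present node has an infinite queue. By Lemma 3, $\beta=1$ and $Ed_0=\lambda T_S-1\le-\varepsilon$. Since $A_j\le\kappa pr^ky_j^k$, expression (13) is at most $-pY$, and (12) holds.

Otherwise, (9) applies and $Ed_0=\theta_{\mathcal A}\lambda\ell$. Convexity gives

$$(rw+u)^p-u^p\le(rw+ru)^p-(ru)^p,$$

so $A_j+B_j\le r^pB_j$. Also $B_j\ge y_j^k$. Thus each bracket in (13) is at most $-\eta y_j^k$.

Moreover, $Y\le Y_{\mathcal A}+u^k$ and $\theta_{\mathcal A}u^k\le Y_{\mathcal A}$, so $\theta_{\mathcal A}Y\le2Y_{\mathcal A}$. Hence (13) is at most

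$$(2pK\lambda\ell-\eta)Y_{\mathcal A}\le-\tfrac\eta2Y_{\mathcal A}.$$

Since $z\ne0$, the set $\mathcal A$ is nonempty, and it contains a node that maximizes $y_j$. This proves (12).

*Step 4: Conclusion.* Let $c_0=(\eta/4)\min_j\theta_j$. If (8) fails, then for every $\tau$ infinitely many states satisfy $P^\tau V-V>-c_0\tau V^{k/p}$. Take $v=V^{1/p}$ and a subsequential limit $(z_\tau,\xi_\tau)$ of these states. By (11), the measure $\pi_\tau=\tau^{-1}\sum_{t<\tau}P^t(\xi_\tau,\cdot)$ satisfies $\int D(z_\tau,\cdot)\,d\pi_\tau\ge-c_0$.

Let $(z,\pi)$ be a subsequential limit as $\tau\to\infty$. The law $\pi$ is stationary, because $P$ preserves continuity. It meets the conditions of Step 3, because $\{b_j=\infty\}$ and $\{|Q|=\infty\}$ are closed absorbing sets. By continuity, $\int D(z,\cdot)\,d\pi\ge-c_0$, which contradicts (12). ∎

## IV. UNBOUNDED DELAY UNDER PERIODIC TRAFFIC

**Theorem 3.** Assume the hypotheses of Theorem 1, and let $\varepsilon>0$ be sufficiently small. For all large $n$, there are $n$ independent Bernoulli inputs, with a common periodic arrival probability and

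$$\lambda\le\frac{1+4\varepsilon}{(T_C+\chi_k)\Gamma_n},$$

such that the network is $(k/2)$-stable but $E|Q|^k=\infty$ under every stationary law.

### A. *Construction of the Traffic*

Put $\chi=(1-\varepsilon)\chi_k$. Take $\varepsilon<1/4$ so small that $\chi>\kappa$ and

$$(1+4\varepsilon)(T_C+\chi_{k/2})<T_C+\chi_k.\tag{14}$$

Define

$$\Lambda=\frac{1+\varepsilon}{\Gamma_n},\qquad J=\Big\lfloor\frac n{\ln n}\Big\rfloor,\qquad J_0=\Big\lfloor\frac n{\ln^6n}\Big\rfloor,\qquad T=\max(T_S,T_C).$$

For large $n$, $T\le\ln n$. In a mini-slot of *intensity* $x$, each node independently receives one packet with probability $x/n$. The traffic repeats a cycle of three parts:

1) The *start* has $TJ_0$ mini-slots of intensity $\ln^2n$.

2) The *main part* has $T_CJ$ mini-slots of intensity $\Lambda/T_C$.

3) The *pause* has $\lfloor\chi J\rfloor$ mini-slots without arrivals.

A cycle has $M=(1+o(1))(T_C+\chi)J$ mini-slots and $(1+o(1))\Lambda J$ expected arrivals. Thus $\lambda$ obeys the stated bound. By (14), Theorem 2 applies with $k/2$ in place of $k$. It also applies to the *subnetwork* obtained by deleting one node.

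### B. *Busy Probability of the Subnetwork*

In this subsection and the appendices, we consider any stationary law of the subnetwork, with all coordinates finite. The estimates are uniform over such laws.

From (4), $\ell\le T_C+\lambda T_S\ell$, and $\lambda T_S\to0$. Hence

$$s\le Cg/L.\tag{15}$$

We assign each slot to the cycle in which it begins. The next two lemmas are proved in Appendices I and II, respectively.

**Lemma 4.** Let $\mathcal O$ be the event that no packet arrived during the preceding $J_0$ slots. Then $\Pr\{\text{busy},\ \mathcal O\}\to0$.

**Lemma 5.** Suppose that at most $\varepsilon n/50$ nodes are nonempty at the first slot of a cycle. Then the cycle contains at least $(1-o(1))J$ collisions with probability $1-o(1)$, uniformly in the rest of the state.

Let $E^0$ denote expectation given that the current slot is the first of its cycle. Let $\bar M\le M$ be the mean number of slots in a cycle. For a stationary integrable sequence $f_t$, the cycle formula states that $E^0\sum_{t\in\text{cycle}}f_t=\bar M\,Ef_t$.

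**Lemma 6.** The subnetwork satisfies $\beta\ge(1-o(1))/(1+\chi)$.

**Proof:** Let $N(t)$ be the number of nonempty nodes, and let $N^0$ be its value at the first slot of the cycle. Put $z_t=\kappa$ for a busy slot and $z_t=-1$ for an idle slot.

Sum $Ed_j=0$ over all nodes. By (3), the nonempty nodes contribute $E[N(t)z_t]-\kappa s$. The empty nodes contribute at most $\kappa s$, since the arrival rate per slot is $s$. Therefore

$$E[N(t)z_t]\ge0.\tag{16}$$

At most $J$ collisions begin in the main part, and $o(J)$ slots begin in the start. All slots that begin in the pause, except the first $J_0$, satisfy $\mathcal O$. By Lemma 4, the pause has $o(J)$ expected collisions. By (15), the successes of a cycle occupy $T_S\bar Ms=o(J)$ mini-slots on average. Thus all but $o(J)$ mini-slots of the pause are idle on average, and

$$\sum_{t\in\text{cycle}}z_t\le-(\chi-\kappa)J+\Delta,\qquad\Delta\ge0,\quad E^0\Delta=o(J).$$

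Within the cycle, $|N(t)-N^0|$ is at most $M$ plus the number of arrivals. This bound has mean $O(J)$. Hence (16) gives

$$0\le-(\chi-\kappa)J\,E^0N^0+o(nJ)+O(J^2),$$

so $E^0N^0=o(n)$.

By Lemma 5, a cycle therefore has at least $(1-o(1))J$ expected collisions. The remaining time holds at most $(\chi+o(1))J$ other slots on average. ∎

### C. *Divergence of the Backlog Moment*

**Proof of Theorem 3:** We have $1+\chi<r^{k+1}$. Fix a large $n$ and numbers $\beta_1>\beta_2>q^{k+1}$ such that $\beta\ge\beta_1$ under every stationary law of the subnetwork. Constants may now depend on $n$. By (8), there is a finite set $F_1$ whose complement has probability less than $(\beta_1-\beta_2)/2$ under all these laws.

Take a stationary law of the full network. Two nodes can receive packets together, so some node, say node 1, has positive phase with positive probability.

While node 1 is silent, the other nodes evolve as the subnetwork. Suppose that they start in state $x$ and that node 1 is in phase $b\ge1$. At the next attempt of node 1, their state has law

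$$\sum_{t\ge0}q^b(1-q^b)^tP_{\rm sub}^t(x,\cdot).$$

By the bounded time averages that follow from (8), these laws are tight as $b\to\infty$. Their limit points are stationary.

Let $\psi_b(x)$ be the probability that this state lies in $F_1$ and the attempt collides. Then $\liminf_b\psi_b(x)>\beta_2$. Since the geometric law has full support, we also have $\psi_b(x)>0$ for every $b\ge1$.

After such a collision, the state of the other nodes lies in a finite set $F_2$ that does not depend on $b$. Choose $b_0$ such that $\psi_b(x)\ge\beta_2$ for all $x\in F_2$ and $b\ge b_0$. For some $b_1\ge b_0$, node 1 enters phase $b_1$, with the others in $F_2$, at a positive stationary rate. It therefore enters each phase $b\ge b_1$ at rate at least $c\beta_2^b$.

After entering a large phase $b$, node 1 stays silent for $2\lceil r^b\rceil$ slots with probability bounded below. With conditional probability tending to one, it receives at least $cr^b$ packets during the first half of them. Counting the second half gives

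$$EQ_1^k\ge c\,(\beta_2r^{k+1})^b\longrightarrow\infty .$$

∎

## V. COMPARISON OF THE ACCESS MECHANISMS

Formula (1) depends on the access mechanism only through $T_C$. For fixed system parameters,

$$\lim_{n\to\infty}\frac{\lambda^*_{k,\rm rts}(n)}{\lambda^*_{k,\rm bas}(n)}=\frac{T_C^{bas}+q^{-k-1}-1}{T_C^{rts}+q^{-k-1}-1}.$$

Table 1 of [1] has $T_C^{bas}=175$ and $T_C^{rts}=9$. For $q=1/2$ and $k=1$, the limit is $178/12\approx14.8$. This ratio is asymptotic, and the term $T_S$ in (7) is not negligible at practical network sizes.

The theorems also describe a fixed load $\rho\in(0,1)$ with long packets and short collisions, as in RTS/CTS. Fix $q$, $k$ and $T_C$, and let $n^*$ be the largest $n$ with $T_S\lambda_k^*(n)\ge\rho$. Let $T_S\to\infty$. Theorem 2 gives $\Gamma_{n^*}\ge cT_S$, and Theorem 1 excludes $\Gamma_{n^*}/T_S\to\infty$ along any subsequence. Hence

$$\ln n^*=\Theta(T_S\ln T_S).$$

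Finally, consider binary exponential backoff in the slotted model of [3]–[5]. Theorem 2 gives finite mean delay up to the aggregate rate $(\tfrac14\ln2-o(1))\ln\ln n/\ln n$, for any division of this rate among the nodes.

## VI. CONCLUSION

We have determined the asymptotic bounded-delay capacity of buffered probabilistic exponential backoff under worst-case finite-state traffic. It has order $\ln\ln n/\ln n$, and its leading constant is an explicit function of the retransmission factor, the collision length and the order of the moment. The upper bound uses a periodically varying input rate. The exact capacity for Bernoulli inputs of constant rate is not determined here and may be larger.

## APPENDIX I. COLLISIONS DURING THE PAUSE

We must show that packets already waiting in the buffers cannot keep the channel busy. Put $h=\lceil L/\sqrt g\rceil$ and $H(j)=\lceil r^j\rceil$. Call a slot *marked* if

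- $G<g/2$,
- a node of phase above $4h$ succeeds in it, and
- that node is nonempty at the start of each of the next $H(3h)$ slots.

**Lemma 7.** A slot is marked with probability $o(g/L)$.

**Proof:** Split the marked slots into two classes, according as $R_h\ge1$ or $R_h<1$. Suppose that, along a subsequence, one class $\mathcal C$ has probability $\alpha\ge\delta g/L$ for some fixed $\delta>0$. By (15), we can fix an integer $m$, independent of $n$, with $2q^ms\le\alpha/2$. Constants below may depend on $m$.

Let $L^{0.8}\le j\le3h$. Call a slot of $\mathcal C$ *$j$-good* if its successful node stays in phases at most $j+m$ for the next $H(j)$ slots. To leave these phases, the node must attempt in phase $j+m$. After any success, this has probability at most $H(j)q^{j+m}\le2q^m$. Hence a slot is $j$-good with probability at least $\alpha/2$.

Let $Z$ count the $j$-good slots in a block of $H(j)$ slots, and let $\mu_j=\Pr\{Z>0\}$. Their successful nodes are distinct, because $j+m<4h$. Each of these nodes is counted by $N_{j+m}$ in all later slots of the block. Since $EZ\ge\alpha H(j)/2\ge2$, the Cauchy–Schwarz inequality gives

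$$H(j)\,E[N_{j+m};\mathcal C]\ge E\frac{Z(Z-1)}2\ge\frac{(EZ)^2}{4\mu_j}.$$

Consequently,

$$E[q^jN_{j+m};\mathcal C]\ge\frac{\alpha^2}{16\mu_j}.\tag{17}$$

*The class $R_h<1$.* On $\mathcal C$ we have $N_h\le r^hg$, so

$$\sum_{j=2h}^{3h}q^jN_{j+m}\le\frac{r^mR_h+q^{2h}N_h}{1-q}\le C.$$

Summing (17) gives $C\alpha\ge h\alpha^2$. Thus $\alpha=O(\sqrt g/L)$, a contradiction.

*The class $R_h\ge1$.* Take $L^{0.8}\le j\le h$. Only attempts in phases $b\ge j$ change $R_j$, each by at most $q^b$. By Lemma 1, the expected absolute change per slot is at most $Csq^j$. Hence $R_j$ varies by more than $1/2$ within the block with probability at most $Cs$.

Outside this event, $Z>0$ implies $1/2\le R_j\le(g+1)/2$ at the first slot of the block. In that slot, one of two cases occurs:

i. $1/2\le G\le0.6g$. Such a state gives a busy slot with probability at least $1-e^{-1/2}$. By (5), this case has probability at most $CL^{0.6}s$.

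ii. $G-R_j\ge g/20$. By Lemma 1, this case has probability at most $20(j+1)s/g$.

Therefore $\mu_j\le Cjs/g\le Cj/L$. On $\mathcal C$ we also have $\sum_jq^jN_{j+m}\le r^mG/(1-q)\le Cg$. Summing (17) gives

$$Cg\alpha\ge\alpha^2L\sum_{L^{0.8}\le j\le h}\frac1j\ge c\,\alpha^2Lg .$$

Thus $\alpha=O(1/L)$, again a contradiction. ∎

**Proof of Lemma 4:** By (5) and (15), busy slots with $G<g/2$ have probability $o(1)$. It remains to show that $\Pr\{G\ge g/2,\ \mathcal O\}\to0$.

Fix $\delta\in(0,1/8)$, and let $5h\le b\le L-h$. Let $\sigma_i$ be the rate of successes from phase $i$, so that $\sum_i\sigma_i=s$.

An *excursion* is a maximal run of slots at whose starts a given node is nonempty with phase at most $b$. It is opened by an arrival at an empty node or by a success from a phase above $b$. Every colliding attempt in phase $b$ ends an excursion. Among the excursions that end in this way in a slot of $\mathcal O$, we successively discard five kinds.

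1) Those longer than $H=H(b+h/2)$. Their rate is at most $EN_b/H\le Csq^{h/2}$. Since $H<J_0$, all the others are opened by a success.

2) Those opened from a phase in $(b,b+h]$. Their rate is at most $\sum_{i=b+1}^{b+h}\sigma_i$.

3) Those of length at most $H(3h)$. Their rate is at most $sH(3h)q^b\le2sq^{2h}$.

4) Those opened in a slot with $G<g/2$. That slot is marked, so their rate is $o(g/L)$.

5) Those during which $R_{b+h}$ falls below half of its value just after the opening success. Each node counted in $R_{b+h}$ attempts within $H$ slots with probability at most $Hq^{b+h}$. By Markov's inequality, their rate is at most $4sq^{h/2}$.

Give each attempt in phase $b$ the weight $1/(\delta g+R_b)$. A remaining excursion is opened by a success from a phase above $b+h$, in a state with $G\ge g/2$. Let $R$ be the value of $R_{b+h}$ in that state. At the final attempt we have $R_b\ge(R-1)/2$, so its weight is at most $2/R$.

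By (2), such an opening success has conditional probability at most $2IR$. Also $IG\le\sum_js_j$. The weighted rate of the remaining excursions is therefore at most

$$4E[I;\,G\ge g/2]\le8s/g .$$

Adding the discarded excursions and the successful attempts in phase $b$, we obtain

$$E\Big[\frac{G_b}{\delta g+R_b};\,\mathcal O\Big]\le\frac{8s}g+\frac1{\delta g}\Big(\sum_{i=b}^{b+h}\sigma_i+o(g/L)\Big),$$

uniformly in $b$. Sum over $b$, using (15), $hs=o(g)$ and $x\ge\ln(1+x)$. This gives

$$E\Big[\ln\frac{\delta g+R_{5h-1}}{\delta g+R_{L-h}};\,\mathcal O\Big]\le C+o(1),\tag{18}$$

where $C$ does not depend on $\delta$.

By Lemma 1, both $ER_{L-h}\le hs+1$ and $E(G-R_{5h-1})\le5hs$ are $o(g)$. The logarithm in (18) is nonnegative. Outside an event of probability $o(1)$, it is at least $\ln(1/(8\delta))$ whenever $G\ge g/2$. Hence

$$\limsup_{n\to\infty}\Pr\{G\ge g/2,\ \mathcal O\}\le\frac{C}{\ln(1/(8\delta))}.$$

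Let $\delta\to0$. ∎

## APPENDIX II. COLLISIONS DURING THE MAIN PART

**Proof of Lemma 5:** Put

$$\delta=\varepsilon/50,\qquad g_1=(1+\varepsilon/2)g,\qquad\zeta=(\ln n)^{-1-\varepsilon/4},\qquad U=\big\lceil e^{\sqrt{\ln n}}\big\rceil .$$

Number the slots of the cycle from 1. Call a slot *active* if it begins at least $T$ mini-slots before the pause. The cycle has $o(n)$ expected arrivals. So, with probability $1-o(1)$, at least $(1-2\delta)n$ nodes stay empty throughout it.

Let $t_*\ge2$ be the first active slot after slot 1 with $G<g_1$, and put $t_*=\infty$ if there is none. We show that $t_*=\infty$ with probability $1-o(1)$.

*Few slots before $t_*$ avoid a collision.* If $G\ge g_1$, the probability of at most one attempt is at most $(1+eG)e^{-G}\le\zeta$. Apply Azuma's inequality to each window of $u\ge U$ slots, and take a union bound. With probability at least $1-n^2e^{-\zeta^2U/2}$,

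$$\text{each such window has at most }2\zeta u\text{ active non-collision slots }t\text{ with }2\le t<t_*.\tag{19}$$

*The start.* Suppose that a slot begins in the start with at least $n/2$ empty nodes. Except with probability $e^{-c\ln^2n}$, it brings packets to at least $\ln n$ of them. The next slot then has $G\ge q\ln n$. At least $J_0-1$ slots begin in the start, so $t_*>J_0$ with probability $1-o(1)$.

*Shadows.* A *shadow* starts in phase $b_*$, attempts with probability $q^b$ in phase $b$, and moves up one phase after every attempt.

Consider an active collision slot with at least $(1-2\delta)n$ empty nodes. Some empty node receives a packet with conditional probability at least $\Lambda'=(1-3\delta)\Lambda$. By thinning, we select one such packet with conditional probability exactly $\Lambda'$, and attach a shadow to it. The shadow shares the packet's attempts until the packet succeeds, and continues independently afterwards. In every other slot, we create an unattached shadow with probability $\Lambda'$.

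The creation indicators $\xi_t$ and the shadow trajectories are then independent and identically distributed over $t$.

Let $\phi(u)$ be the phase of a shadow $u$ slots after its creation, and let $\gamma(u)=q^{\phi(u)}$. The time needed to pass phase $j$ is a sum of geometric variables, with third moment at most $Cr^{3j}$. Also, $r^{\phi(u)}$ has drift $\kappa$. Therefore

$$\Pr\{\phi(u)\le j\}\le Cr^{3j}/u^3,\qquad Er^{\phi(u)}\le r+\kappa u .$$

These bounds give $E\phi(u)=\log_ru+O(1)$ and $E\gamma(u)^2\le C/u^2$.

Put $\tilde\gamma(u)=\min(\gamma(u),g/u)$. Then

$$E\gamma(u)=E\phi(u+1)-E\phi(u),\qquad E\gamma(u)-E\tilde\gamma(u)\le\frac ug\,E\gamma(u)^2\le\frac C{gu}.$$

Hence $\sum_{U\le u<J_0}E\tilde\gamma(u)=(1-o(1))L$. For $J_0<t\le M$, define

$$G^*(t)=\sum_{U\le u<J_0}\xi_{t-u}\,\tilde\gamma_{t-u}(u).$$

Its mean is $(1-o(1))\Lambda'L\ge(1+3\varepsilon/4)g$. Its terms are independent, and the squares of their ranges sum to at most $2g^2/U$. By Hoeffding's inequality, with probability at least $1-ne^{-U/g^2}$,

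$$G^*(t)\ge g_1+1\quad\text{for all }J_0<t\le M.\tag{20}$$

*Comparison with the network.* Suppose that all the preceding events hold and that $t_*$ is finite. A shadow counted in $G^*(t_*)$ represents a waiting packet in the same phase, unless it was created in a non-collision slot or its packet has succeeded. Each non-collision slot accounts for at most two exceptions.

By (19), at most $8\zeta v$ exceptions have ages in $[v,2v)$, for each $v\ge U$. Each contributes at most $g/v$. Summing over dyadic ranges gives

$$G(t_*)\ge G^*(t_*)-C\zeta g\ln n=G^*(t_*)-o(1).$$

Together with (20), this contradicts the definition of $t_*$.

Thus $t_*=\infty$. By (19), the active non-collision slots occupy at most $T(2\zeta M+1)=o(J)$ mini-slots. The main part has $T_CJ$ mini-slots, so it contains $(1-o(1))J$ collisions. ∎
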